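# Benefits of Local Steps in Heterogeneous Federated Learning: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Bao, Crawshaw and Liu (2024) compare two ways of training a cubic convolutional network on heterogeneous clients. Their main results say that gradient descent (GD) with local updates generalizes on every client, while GD with global updates fails on every client with a confounding feature. We give a short proof of the local theorem at full strength. One telescoping identity replaces the tensor power method. We do **not** recover the global theorem as stated. Its published proof has a gap, and we give a counterexample to its "every client" conclusion, read as a high-probability statement, for small polylogarithmic sample sizes. We prove a corrected version under explicit polylogarithmic conditions on the step size and width: global GD fits all training data and generalizes on normal clients, but fails on *at least one* confounding type.

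## 1. Introduction

In federated learning (FL), clients take gradient steps on their own data between rounds of communication. These local steps save communication, and they may also change which features a network learns. Bao, Crawshaw and Liu (2024), hereafter BCL, study this effect in a model where the gradients of certain *confounding* features nearly cancel when averaged over clients. Their proofs divide training into stages and compare the growth times of signal, feature noise and pure noise.

We track a single quantity instead: the cumulative sum of loss derivatives, which we call the *clock*. A feature coordinate follows the recursion $z\mapsto z+gz^2$, so $1/z$ falls in proportion to the clock. Since $1/z$ stays positive, the clock of a local run never exceeds $\widetilde O(d^{0.52})$. The noise barely moves while the clock is below $d^{0.54}$. These two facts give the local theorem.

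Our contributions are as follows.

- We prove BCL's local theorem in full (Theorem 2), with a larger margin and no upper limit on the training time. The proof consists of Appendix A and one paragraph in Section 7. Their results on one-shot averaging follow as well (Theorem 3).
- We prove a corrected global theorem (Theorem 1), which preserves the separation between the two algorithms. It is weaker than their statement in the ways listed in Remark 4.1.
- We locate the gap in their global analysis and show that its conclusion can fail (Proposition 4.2 and Remark 4.3).

No lemma of BCL is used. The only outside tools are Gaussian tail bounds, Pinsker's inequality and the descent inequality for smooth functions.

## 2. Related Work

**Feature learning.** The model and the theorems revisited here are due to BCL, whose analysis follows Allen-Zhu & Li (2023) and Jelassi & Li (2022). We know of no other proof of these theorems. Huang et al. (2024) and Li et al. (2026) analyze federated and decentralized training under different data models. From Cao et al. (2022) we borrow the expansion of the weights in the training noise, and the observation that a coefficient stops growing once it forces a large margin.

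**Cumulative loss derivatives.** Summing loss derivatives goes back to the perceptron (Novikoff, 1962); see Ji & Telgarsky (2020) for the logistic loss. BCL also bound such sums after a threshold time, by a doubling argument (their Lemmas C.1 and E.8). We bound the sum from time zero, which removes the stages from the local analysis.

**Diagonal networks.** Lemma 5.1 is a discrete form of the explicit solution of gradient flow for depth-three diagonal networks (Woodworth et al., 2020; see also Gissin et al., 2020). The path-length estimate in Appendix B.1 adapts the classical argument of Łojasiewicz (1963).

## 3. Problem Setup

### 3.1. Notations

The dimension $d$ tends to infinity, and $\widetilde O,\widetilde\Omega$ hide powers of $\log d$. *With high probability* means with probability $1-d^{-\omega(1)}$ over the training data and the initialization.

### 3.2. Heterogeneous data distribution

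Fix orthonormal features $v_1,\dots,v_K\in\mathbb R^d$, and let $H$ be the projection onto their orthogonal complement. A type $k\in[K]$ is *confounding* if $k\le K_0$ and *normal* otherwise.

**Definition 3.1** (BCL). A sample $(x,y)$ of type $k$ has a uniform label $y\in\{\pm1\}$ and the following patches:

- **Feature:** $\alpha yv_k$.
- **Feature noise:** $-\rho yv_1,\dots,-\rho yv_{K_0}$ if $k$ is confounding, and $K_0$ copies of $-\beta yv_k$ if $k$ is normal.
- **Pure noise:** $\xi\sim\mathcal N(0,\sigma_\xi^2H)$, independent of $y$.

There are $N$ clients, $N/K$ of each type. Each holds $n$ independent samples of its type. We write $M=Nn$.

### 3.3. Learner model and algorithms

The network is $F(W,x)=\sum_{r\in[m]}\sum_p\langle w_r,x_p\rangle^3$, with independent initial weights $w_r^{(0)}\sim\mathcal N(0,\sigma_0^2I_d)$. GD on a set $\mathcal Z$ of samples is
$$W^{(t+1)}=W^{(t)}-\eta\nabla L(W^{(t)}),\qquad L(W)=\frac1{|\mathcal Z|}\sum_{s\in\mathcal Z}\log\big(1+e^{-y_sF(W,x_s)}\big).$$
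The **global run** uses all $M$ samples. The **local run** $W_i^{(t)}$ uses the samples of client $i$. All runs start from the same $W^{(0)}$. The test error $\mathrm{err}_k(W)$ is the probability that $yF(W,x)<0$ for a fresh sample of type $k$.

## 4. Main Results

**Parameter 1.** We assume:

- $\alpha=\Theta(1)$, $\ 0<K_0\beta^3\le\alpha^3/2$, and $\delta:=\alpha^3-K_0\rho^3\in[0,\widetilde O(1/d)]$;
- $\sigma_\xi=\Theta(d^{-0.51})$ and $\sigma_0=\Theta(d^{-0.52})$;
- $N>K_0\ge\log^\varrho d$ with $\varrho>1/2$, $\ N,n,m=\widetilde O(1)$, and $m/\log d\to\infty$.

This contains BCL's setting, in which "poly" and "polylog" have degree greater than one.

### 4.1. GD with global updates fails on some clients

**Theorem 1.** *Assume Parameter 1 and let $Q=mNM\log^2d$. Suppose that $\eta\le Q^{-13}$, $m\ge M^{26}\log d$ and $d\le\eta T\le d^{O(1)}$. With high probability, the global run satisfies:*

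- *(a) $y_sF(W^{(T)},x_s)\ge0.4\log d$ for every training sample $s$.*
- *(b) $\mathrm{err}_k(W^{(T)})\le d^{-\omega(1)}$ for every normal type $k$.*
- *(c) $\mathrm{err}_k(W^{(T)})\ge\frac12-d^{-0.3}$ for at least one confounding type $k$.*

*If $\eta T\le d^{3/2}$, then (b) and (c) hold without the condition $m\ge M^{26}\log d$.*

**Remark 4.1.** Theorem 1 falls short of BCL's Theorem 1 in two ways. They assert error at least $\frac12-1/\mathrm{polylog}(d)$ for *every* confounding type. They also leave the polylogarithmic factors in $\eta$ and $m$ unspecified, whereas we require a small step and a large width. By symmetry, (c) does give every confounding client an expected error of at least $(\frac12-o(1))/K_0=\widetilde\Omega(1)$.

Under Parameter 1, "at least one" cannot be replaced by "every".

**Proposition 4.2.** *In Theorem 1, take $K_0=\lceil\log^{0.6}d\rceil$, $N=K=K_0+1$ and $n=\lceil\log^{0.1}d\rceil$. With probability at least $d^{-o(1)}$, the confounding type $2$ has $\mathrm{err}_2(W^{(T)})\le d^{-\omega(1)}$. Hence the "every type" conclusion does not hold with probability $1-d^{-c}$ for any $c>0$.*

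**Remark 4.3** (The gap). In BCL's Lemma B.9, $\mathrm T_\xi^-$ is a time before which *no* confounding sample has noise alignment above $(md)^{-1/3}$. The display preceding their (B.49) asserts that *every* such sample reaches this level by time $\mathrm T_\xi^-+O(\log d)$. This identifies a lower bound and an upper bound that have different hidden constants. Their Lemma B.3 and Induction hypothesis B.2 depend on this step.

Their argument uses no lower bound on $N$ or $n$ beyond $N>K_0$, so it would apply to our example. However, $N$ and $n$ in the example have degree below one in $\log d$, which is outside their stated convention. We neither prove nor refute the "every type" claim for larger $N$ and $n$, or with the error averaged over training.

### 4.2. GD with local updates generalizes well

**Theorem 2.** *Assume Parameter 1 and let $0<\eta\le\widetilde O(1)$ be arbitrary. With high probability, for every client $i$ and every $T\ge d^{0.53}/\eta$:*

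- *(a) $y_sF(W_i^{(T)},x_s)\ge\Omega(\log d)$ for every training sample $s$ of client $i$.*
- *(b) $\mathrm{err}_k(W_i^{(T)})\le d^{-\omega(1)}$, where $k$ is the type of client $i$.*

This implies BCL's Theorem 2.

## 5. Update Rules and Common Estimates

This section applies to both algorithms, with any $\eta\le\widetilde O(1)$. Put $\zeta_s=y_s\xi_s$ and define:

- the signal intensities $\Gamma_{r,k}=\langle w_r,v_k\rangle$, with $S_k=\sum_r\Gamma_{r,k}^3$;
- the noise alignments $\Xi_{r,s}=\langle w_r,\zeta_s\rangle$, with $h_s=\sum_r\Xi_{r,s}^3$.

A sample $s$ of type $k$ has margin
$$f_s:=y_sF(W,x_s)=\mu_k+h_s,\qquad \mu_k:=\sum_lc_{kl}S_l .$$
Here $c_{kl}=\alpha^3\mathbb 1\{k=l\}-\rho^3$ for $k,l\le K_0$, $c_{kk}=\alpha^3-K_0\beta^3$ for $k>K_0$, and all other $c_{kl}$ vanish. In particular, $c_{kk}\ge\alpha^3/2$ and $\sum_l|c_{kl}|\le2\alpha^3$.

Let $\lambda_s=\frac{3\eta}{|\mathcal Z|}(1+e^{f_s})^{-1}$, and let $\nu_k$ be the sum of $\lambda_s$ over the samples of type $k$ in $\mathcal Z$. One GD step is
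$$\Gamma_{r,l}\leftarrow\Gamma_{r,l}+g_l\Gamma_{r,l}^2,\quad g_l:=\sum_kc_{kl}\nu_k,\qquad\quad Hw_r\leftarrow Hw_r+\sum_s\lambda_s\Xi_{r,s}^2\zeta_s. \tag{1}$$
The **clocks** are $\Lambda_s^{(t)}=\sum_{u<t}\lambda_s^{(u)}$ and $\Lambda^{(t)}=\sum_s\Lambda_s^{(t)}\le3\eta t$. We use the scales
$$a=\sqrt d\,\sigma_\xi=\Theta(d^{-0.01}),\quad\bar\sigma=\sigma_0\log d,\quad\gamma=m(2\bar\sigma)^3,\quad t_1=\lceil d^{0.53}/\eta\rceil .$$
We work throughout on the high-probability event of Appendix A.1. The next four lemmas are proved in Appendix A.2.

**Lemma 5.1** (Reciprocal identity). *If a positive sequence satisfies $z^{(u+1)}=z^{(u)}+g^{(u)}(z^{(u)})^2$ for real numbers $g^{(u)}$, then*
$$\frac1{z^{(0)}}-\frac1{z^{(t)}}=\sum_{u<t}\frac{g^{(u)}}{1+g^{(u)}z^{(u)}}\le\sum_{u<t}g^{(u)}.$$

**Lemma 5.2** (A small clock freezes the noise). *If $\Lambda^{(t)}\le d^{0.54}$, then $\|H(w_r^{(t)}-w_r^{(0)})\|\le\sigma_0$ and $|h_s^{(t)}|\le\gamma$ for all $r$ and $s$.*

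**Lemma 5.3** (An unopposed feature bounds its clock). *Let $k$ be the client's type in a local run, or a normal type in the global run. Then:*

- *(i) $\mu_k$ is nondecreasing, and $\mu_k\ge c_{kk}\Gamma_{r,k}^3-o(1)$ for every $r$.*
- *(ii) If $\Lambda^{(t-1)}\le d^{0.54}$, then $\sum_{u<t}\nu_k^{(u)}=\widetilde O(d^{0.52})$.*
- *(iii) $\mu_k^{(t)}\ge\Omega(\log d)$ for all $t\ge t_1$.*

**Lemma 5.4** (Test error).

- *(i) Any $W$ with $\mu_k\ge d^{-1/2}$ and $\max_r\|Hw_r\|\le d^{0.1}$ has $\mathrm{err}_k\le d^{-\omega(1)}$.*
- *(ii) Every GD iterate has $\mathrm{err}_k\ge\frac12-O\big(\max(\mu_k,0)^{1/3}/(a\sigma_0)\big)$.*

## 6. Analysis of GD with Global Updates

Take $\eta$ and $T$ as in Theorem 1, and call a time $t\le T$ *admissible* if $\Lambda^{(t)}\le3d^{3/2}$. By (1),
$$Hw_r^{(t)}=Hw_r^{(0)}+a^{-2}\sum_sb_{r,s}^{(t)}\zeta_s,\qquad b_{r,s}^{(t)}:=a^2\sum_{u<t}\lambda_s^{(u)}\big(\Xi_{r,s}^{(u)}\big)^2. \tag{2}$$
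The first lemma allows confounding features to grow, but shows that they cannot all be learned at once.

**Lemma 6.1** (Stability). *Over admissible times, $L$ is nonincreasing, each $\Gamma_{r,k}$ keeps its sign, and*
$$|\Gamma_{r,k}|,\ b_{r,s}\le B:=2Q^3,\qquad\min_{k\le K_0}S_k\le\gamma .$$

Let $\chi=a\sigma_0\sqrt{2\log M}$. Call neuron $r$ *private* for sample $s$ if $\Xi^{(0)}_{r,s}\ge5\chi$ and $|\Xi^{(0)}_{r,s'}|\le\chi$ for all $s'\ne s$.

**Lemma 6.2** (Noise bounds the global clock). *Let $m\ge M^{26}\log d$. With high probability, every sample has a private neuron, and $\Lambda_s^{(T)}\le1.1/(a^2\Xi_{r,s}^{(0)})$ whenever $r$ is private for $s$. In particular, $\Lambda^{(T)}\le M/(a^3\sigma_0)=\widetilde O(d^{0.55})$.*

Both lemmas are proved in Appendix B. We also need one relation between the loss and the clock. Some sample has loss at least $L$, and for that sample $(1+e^{f_s})^{-1}\ge1-e^{-L}$. Hence
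$$\max_s\lambda_s\ge\eta L/M\qquad\text{whenever }L\le1. \tag{3}$$
Note that $L^{(0)}=\log2+o(1)\le1$.

**Proof of Theorem 1.** The time $T$ is admissible, either by Lemma 6.2 or because $\eta T\le d^{3/2}$.

(a) Since $L$ is nonincreasing, (3) and Lemma 6.2 give $\eta TL^{(T)}/M\le\Lambda^{(T)}=\widetilde O(d^{0.55})$. Each sample therefore has loss at most $ML^{(T)}=\widetilde O(d^{-0.45})$, so its margin is at least $0.4\log d$.

(b) By (2) and Lemma 6.1, $\|Hw_r\|\le1+2MB/a\le d^{0.1}$. Apply Lemmas 5.3(iii) and 5.4(i).

(c) Let $k$ minimize $S_k$ among the confounding types. Then
$$\mu_k\le(\alpha^3-K_0\rho^3)S_k\le\delta\gamma.$$
Lemma 5.4(ii) gives $\mathrm{err}_k\ge\frac12-\widetilde O(\delta^{1/3}/a)\ge\frac12-d^{-0.3}$. ∎

## 7. Analysis of GD with Local Updates

**Proof of Theorem 2.** A local run contains only one type $k$, so $\Lambda^{(t)}=\sum_{u<t}\nu_k^{(u)}$. By Lemma 5.3(ii), $\Lambda^{(t-1)}\le d^{0.54}$ implies $\Lambda^{(t)}=\widetilde O(d^{0.52})\le d^{0.54}$. By induction, this bound holds for all $t$. Lemma 5.2 then gives $|h_s|\le\gamma$ and $\|Hw_r\|\le2$ at all times. For $T\ge t_1$, Lemma 5.3(iii) gives $\mu_k\ge\Omega(\log d)$. This proves (a), and Lemma 5.4(i) proves (b). ∎

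The proof never compares the growth of the signal with that of the feature noise. In a local run, movement along a feature-noise direction can only increase the margin.

## 8. Local GD with One-shot Model Averaging

The same estimates give BCL's Theorems 3 and 4. The proof is in Appendix C.

**Theorem 3.** *In Parameter 1, replace the condition on $\delta$ by $0<\rho\le1/d$, and let $\eta\le\widetilde O(1)$. With high probability:*

- *(a) In the global run, $\max_r\Gamma_{r,k}^{(t)}\le2\bar\sigma$ for all normal $k$ and all $t\le1/(6\eta\alpha^3\bar\sigma)$.*
- *(b) If $d\le\eta T\le d^{O(1)}$, then $\bar W=\frac1N\sum_iW_i^{(T)}$ satisfies $\max_r\langle\bar w_r,v_k\rangle=\widetilde\Omega(1)$ and $\mathrm{err}_k(\bar W)\le d^{-\omega(1)}$ for every $k$.*

## 9. Discussion

In a local run, the client's feature stops the clock before the noise can move. In the global run, the confounding features obey an approximate conservation law, which leaves at least one of them unlearned. These two facts separate the algorithms. It remains open how many confounding types typically fail, and whether Theorem 1(a) holds for narrower networks.

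## References

Allen-Zhu, Z. and Li, Y. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. *ICLR*, 2023.

Bao, Y., Crawshaw, M., and Liu, M. Provable benefits of local steps in heterogeneous federated learning for neural networks: A feature learning perspective. *ICML*, PMLR 235:2857–2902, 2024.

Cao, Y., Chen, Z., Belkin, M., and Gu, Q. Benign overfitting in two-layer convolutional neural networks. *NeurIPS*, 2022.

Gissin, D., Shalev-Shwartz, S., and Daniely, A. The implicit bias of depth: How incremental learning drives generalization. *ICLR*, 2020.

Huang, W., Shi, Y., Cai, Z., and Suzuki, T. Understanding convergence and generalization in federated learning through feature learning theory. *ICLR*, 2024.

Jelassi, S. and Li, Y. Towards understanding how momentum improves generalization in deep learning. *ICML*, 2022.

Ji, Z. and Telgarsky, M. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.

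Li, G., Ding, M., Tao, Y., Fu, S., Chen, Y., and Wang, D. How communication shapes convergence and generalization in decentralized training: A feature learning perspective. arXiv:2612.37375, 2026.

Łojasiewicz, S. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, 1963.

Novikoff, A. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

Woodworth, B., Gunasekar, S., Lee, J. D., Moroshko, E., Savarese, P., Golan, I., Soudry, D., and Srebro, N. Kernel and rich regimes in overparametrized models. *COLT*, 2020.

## A. Preliminaries

### A.1. Random initialization

Let $\epsilon=d^{-1/2}\log d$. With high probability, the following hold for all indices:

- **(I1)** $|\Gamma_{r,k}^{(0)}|\le\bar\sigma$, $\ |\Xi_{r,s}^{(0)}|\le a\bar\sigma$ and $\|w_r^{(0)}\|\le1$.
- **(I2)** $\max_r\Gamma_{r,k}^{(0)}\ge\sigma_0$ and $\min_r\Gamma_{r,k}^{(0)}\le-\sigma_0$.
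- **(I3)** $|\langle\zeta_s,\zeta_{s'}\rangle-a^2\mathbb 1\{s=s'\}|\le\epsilon a^2$.
- **(I4)** $w_1^{(0)}$ has distance at least $\sigma_0\sqrt d/2$ from the span $V$ of the features, the training noise and $w_2^{(0)},\dots,w_m^{(0)}$.

Indeed, (I2) fails with probability at most $2K(0.85)^m=d^{-\omega(1)}$. The other items consist of $\widetilde O(1)$ Gaussian or chi-squared tail bounds, each of which fails with probability $e^{-\Omega(\log^2d)}$.

### A.2. Proofs of Lemmas 5.1–5.4

**Proof of Lemma 5.1.** Positivity of the sequence gives $1+gz>0$ at each step. Sum the relation
$$\frac1z-\frac1{z+gz^2}=\frac g{1+gz}=g-\frac{g^2z}{1+gz}. \tag{A.1}$$
∎

**Proof of Lemma 5.2.** At any time when $\|H(w_r-w_r^{(0)})\|\le\sigma_0$ for all $r$, (I1) and (I3) give $|\Xi_{r,s}|\le2a\bar\sigma$, and so $|h_s|\le\gamma$. If this holds at all times before $t$, then (1) gives
$$\|H(w_r^{(t)}-w_r^{(0)})\|\le\Lambda^{(t)}(2a\bar\sigma)^2\cdot2a=\sigma_0\cdot\widetilde O(d^{0.54-0.03-0.52})\le\sigma_0 .$$
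The lemma follows by induction. ∎

**Proof of Lemma 5.3.** (i) In both cases, $g_l=c_{kl}\nu_k$ whenever $c_{kl}\ne0$. Thus $\Gamma_{r,l}$ moves in the direction of the sign of $c_{kl}$, and every term $c_{kl}\Gamma_{r,l}^3$ of $\mu_k$ is nondecreasing. Initially, the absolute values of these terms sum to $O(\gamma)=o(1)$. Both claims follow.

(ii) Put $c=c_{kk}$, and use (I2) to choose $z=\Gamma_{r,k}$ with $z^{(0)}\ge\sigma_0$. Before time $t$, part (i) and Lemma 5.2 give $f_s\ge cz^3-1$ for every sample of type $k$. Hence
$$0\le g_kz=c\nu_kz\le3\eta cz\,e^{1-cz^3}=O(\eta).$$
The identity in Lemma 5.1 now gives $c\sum_{u<t}\nu_k^{(u)}\le(1+O(\eta))/\sigma_0=\widetilde O(d^{0.52})$.

(iii) We have $\Lambda^{(t_1)}\le3\eta t_1\le d^{0.54}$. By (i) and Lemma 5.2, all margins of type $k$ before time $t_1$ are at most $\mu_k^{(t_1)}+1$. By (ii),
$$\frac{3\eta t_1/M}{1+\exp(\mu_k^{(t_1)}+1)}\le\sum_{u<t_1}\nu_k^{(u)}=\widetilde O(d^{0.52}).$$
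Therefore $\mu_k^{(t_1)}\ge(0.01-o(1))\log d$, and $\mu_k$ never decreases. ∎

**Proof of Lemma 5.4.** The test margin is $\mu_k+h$, where $h=\sum_r\langle w_r,\zeta\rangle^3$ and $\zeta\sim\mathcal N(0,\sigma_\xi^2H)$.

(i) Except with probability $d^{-\omega(1)}$, every $|\langle w_r,\zeta\rangle|$ is at most $\sigma_\xi d^{0.1}\log d\le d^{-0.4}$. In that case $|h|<d^{-1/2}$.

(ii) Let $q$ be the unit vector along the component of $w_1^{(0)}$ orthogonal to $V$. All updates lie in $V$. So at every time, $\langle w_1,q\rangle\ge\sigma_0\sqrt d/2$ by (I4), and $\langle w_r,q\rangle=0$ for $r\ge2$.

Condition on the component of $\zeta$ orthogonal to $q$. Then $h=Z^3+\text{const}$, where $Z$ is Gaussian with standard deviation at least $a\sigma_0/2$. Under cubing, an interval of length $x$ has a preimage of length at most $2x^{1/3}$. Thus $\mathbb P(-x\le h\le0)=O(x^{1/3}/(a\sigma_0))$. Unconditionally, $h$ is symmetric and has no atoms, so $\mathbb P(h<0)=\frac12$. Take $x=\max(\mu_k,0)$. ∎

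## B. GD with global updates

By (2) and (I3),
$$|\Xi_{r,s}-\Xi_{r,s}^{(0)}-b_{r,s}|\le\epsilon\sum_{s'}b_{r,s'}. \tag{B.1}$$
We write $\theta_k^{(t)}=\sum_{u<t}g_k^{(u)}$ and $\vartheta=\log^2d$.

### B.1. Proof of Lemma 6.1

Let $t$ be admissible, and assume inductively that $|\Gamma_{r,k}|,b_{r,s}\le B$ before time $t$. All times considered below are at most $t$.

**Step 1: the steps are small.** Before time $t$, (B.1) gives $|\Xi_{r,s}|\le2B$, so $\|\nabla f_s\|=O(\sqrt mB^2)$. Each step therefore changes $W$ and every $b_{r,s}$ by $o(1)$. Along a step, $\|\nabla^2L\|=O(mB^4)\le1/\eta$. The descent inequality gives
$$L^{(u+1)}\le L^{(u)}-\tfrac\eta2\|\nabla L^{(u)}\|^2. \tag{B.2}$$
Also $|g_k\Gamma_{r,k}|=O(\eta B)\le\frac12$, so signs are preserved. Finally, (B.1) gives
$$\Xi_{r,s}=b_{r,s}\pm\widetilde O(d^{-1/2}),\qquad h_s\ge\max_rb_{r,s}^3-1. \tag{B.3}$$

**Step 2: the conservation law.** Applying Lemma 5.1 to $|\Gamma_{r,k}|$ shows that
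$$|\Gamma_{r,k}|\le2\bar\sigma\quad\text{whenever}\quad\operatorname{sgn}(\Gamma_{r,k})\,\theta_k\le1/(2\bar\sigma). \tag{B.4}$$
Since $\sum_{k\le K_0}g_k=\delta\sum_{k\le K_0}\nu_k$, admissibility gives
$$0\le\sum_{k\le K_0}\theta_k\le\delta\Lambda=\widetilde O(d^{1/2})\le1/(2\bar\sigma).$$
So some confounding $\theta_k$ is at most $1/(2\bar\sigma)$, and some confounding $\theta_k$ is nonnegative. Moreover, for each $k$, (B.4) covers all the positive coordinates or all the negative ones. Hence
$$\min_{k\le K_0}S_k\le\gamma,\qquad\max_{k\le K_0}S_k\ge-\gamma,\qquad|\Gamma_{r,k}|^3\le|S_k|+\gamma. \tag{B.5}$$

**Step 3: the confounding coordinates are at most $Q^2$.** Call a time *balanced* if $\mu_k\le2\vartheta$ for all confounding $k$. At a balanced time, choose $k\le K_0$ with the largest $S_k$. Then
$$2\vartheta\ge\mu_k=\delta S_k+\rho^3\sum_{l\le K_0}(S_k-S_l)\ge\rho^3\Big(\max_{l\le K_0}S_l-\min_{l\le K_0}S_l\Big)-\delta\gamma .$$
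Since $\rho^3=\Theta(1/K_0)$, (B.5) shows that every confounding coordinate has magnitude $O((K_0\vartheta)^{1/3})\le Q$.

Every time $u\le t_1$ is balanced. To see this, suppose that the confounding coordinates have magnitude at most $2\bar\sigma$ before $u$. By Lemma 5.2, the confounding margins at those times are $O(\gamma)$. So for $k\le K_0$ we have $\nu_k=\frac{3\eta}{2K}(1+O(\gamma))$ and $|g_k|=O(\eta(\delta+\gamma))$. Thus $|\theta_k^{(u)}|\le1$, and (B.4) continues the induction.

We next claim that
$$\|\nabla L\|\ge L/Q\quad\text{at every unbalanced time with }L\ge e^{-\vartheta}. \tag{B.6}$$
Choose a confounding $k$ with $\mu_k>2\vartheta$, and let $l$ maximize $\nu_l$ over all types. By (3), $\nu_l\ge\eta L/M$. By (B.3), $\nu_j\le3\eta e^{1-\mu_j}$ for every type $j$. It follows that $\nu_k\le d^{-\omega(1)}\nu_l$ and $\mu_l\le3\vartheta/2$. There are two cases.

- If $l$ is normal, then $g_l\ge\alpha^3\nu_l/2$, and $S_l\ge1$ by Lemma 5.3(iii).
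- If $l$ is confounding, then $g_l\ge\rho^3(\nu_l-\nu_k)$ and $g_k\le\alpha^3\nu_k-\rho^3\nu_l$. Also $\alpha^3(S_k-S_l)=\mu_k-\mu_l\ge\vartheta/2$, so $|S_k|\ge1$ or $|S_l|\ge1$.

In either case, some type $j$ has $|g_j|\ge\rho^3\nu_l/2$ and $|S_j|\ge1$. Then some $\Gamma_{r,j}^2\ge1/m$, and this coordinate moves by at least $\rho^3\eta L/(2mM)\ge\eta L/Q$. This proves (B.6).

By (B.2), a step covered by (B.6) has length
$$\eta\|\nabla L^{(u)}\|\le2Q\Big(1-\frac{L^{(u+1)}}{L^{(u)}}\Big)\le2Q\min\Big\{1,\ \log\frac{L^{(u)}}{L^{(u+1)}}\Big\}.$$
Bound the last such step by $2Q$ and telescope the others. Their total length is at most $2Q(\vartheta+1)$. The steps with $L<e^{-\vartheta}$ have total length $\eta T\cdot\widetilde O(e^{-\vartheta})=o(1)$, because $\|\nabla L\|\le L\max_s\|\nabla f_s\|$. Counting from the most recent balanced time, every confounding coordinate has magnitude at most $Q+2Q(\vartheta+1)+o(1)\le Q^2$.

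**Step 4: the remaining quantities.** By Step 3 and Lemma 5.3(i), $\mu_k\ge-O(mQ^6)$ for every type. Each $b_{r,s}$ and each normal $\Gamma_{r,k}$ starts in $[-1,1]$, never decreases, and grows by at most $1$ per step.

Once such a quantity exceeds $Q^3$, the samples that drive its update have margin $\Omega(Q^9)\ge\vartheta$. This follows from (B.3) and Lemma 5.3(i). Its later increments are therefore at most $\eta\,\widetilde O(e^{-\vartheta})\le1/T$. So at time $t$ it is at most $Q^3+2\le B$, which closes the induction. ∎

### B.2. Proof of Lemma 6.2

**Private neurons exist.** Condition on training noise that satisfies (I3). The vectors $(\Xi_{r,s}^{(0)})_s/(a\sigma_0)$ are independent over $r$. Each is a centered Gaussian whose covariance is entrywise within $\epsilon$ of $I_M$. By Pinsker's inequality, its law is within total variation distance $O(M\epsilon)$ of $\mathcal N(0,I_M)$. A given neuron is thus private for $s$ with probability at least
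$$\mathbb P\big(\mathcal N(0,1)\ge5\sqrt{2\log M}\big)\,(1-1/M)^{M-1}-O(M\epsilon)\ge M^{-25.5}. \tag{B.7}$$
The probability that some sample has no private neuron is at most $Me^{-\sqrt M\log d}=d^{-\omega(1)}$.

**The clock bound.** Suppose that the claimed bounds hold at a time $t<T$. Then $t$ is admissible, so Lemma 6.1 applies. Let $r$ be private for $s$, and put $z=\Xi_{r,s}^{(0)}+b_{r,s}$, which is nondecreasing. We show that $\Xi_{r,s}=(1+o(1))z$ up to time $t$.

When $z\ge d^{-0.1}$, this follows from (B.3). While $z<d^{-0.1}$, we show by induction on time that $b_{r,s'}\le\chi$ for all $s'\ne s$. As long as this holds, the error in (B.1) is at most $\epsilon(d^{-0.1}+M\chi)=o(\chi)$. Hence $|\Xi_{r,s'}|\le2.1\chi$, and at the next time
$$b_{r,s'}\le a^2\Lambda_{s'}(2.1\chi)^2\le\frac{1.1}{5\chi}(2.1\chi)^2<\chi .$$
So the error in (B.1) remains $o(\chi)=o(z)$, as required.

By (2), each step now adds $(1+o(1))a^2\lambda_sz^2$ to $z$, and $a^2\lambda_sz=o(1)$. Lemma 5.1 gives $a^2\Lambda_s^{(t+1)}\le(1+o(1))/z^{(0)}\le1.1/z^{(0)}$. This closes the induction. ∎

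### B.3. Proof of Proposition 4.2

We arrange for the clock of type 1 to stop early. The clock of type 2 must then stop as well, before one of its samples can be memorized.

**The event.** Here $M=\Theta(\log^{0.7}d)$. Fix a sample $*$ of type 2, and consider three conditions.

1. $\langle\zeta_*,\zeta_s\rangle\le0$ for all $s\ne*$.
2. For each $j\le n$, neuron $j$ is private for the $j$-th sample of type 1, with initial alignment at least $a\sigma_0\log^{0.2}d$.
3. $\Xi_{r,*}^{(0)}\le z_0:=a\sigma_0\log^{0.05}d$ for all $r$.

Condition 1 has probability $2^{1-M}$. Fix noise that satisfies it and (I3). The calculation in (B.7), with threshold $\log^{0.2}d$, shows that condition 2 has probability at least $\exp(-n\log^{0.4}d)$. Condition 2 implies condition 3 for $r\le n$. The other neurons independently satisfy condition 3 with probability at least $1-m\exp(-\frac13\log^{0.1}d)=1-o(1)$.

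The three conditions therefore hold together with probability at least $\exp(-O(\log^{0.7}d))=d^{-o(1)}$. This remains true after intersecting with the high-probability events used in Theorem 1.

**The clock of type 2 is small.** Put $U=1/(a^3\sigma_0)$ and $A_k=\sum_{u<T}\nu_k^{(u)}$. Lemma 6.2 and condition 2 give $A_1=O(U\log^{-0.1}d)$.

For $k\in\{1,2\}$, use (I2) to choose a coordinate $\Gamma_{r,k}$ with the sign of $\theta_k^{(T)}$ and initial magnitude at least $\sigma_0$. Sum (A.1) for $|\Gamma_{r,k}|$. Since $|g_k\Gamma_{r,k}|\le\frac12$ and $g_k^2=O(\eta\sum_s\lambda_s)$, we obtain
$$|\theta_k^{(T)}|\le\frac1{\sigma_0}+2B\sum_{u<T}\big(g_k^{(u)}\big)^2\le a^3U+O(\eta B)\,MU=O(U/Q).$$
Now $\alpha^3(A_2-A_1)=\theta_2^{(T)}-\theta_1^{(T)}$. Hence $\Lambda_*^{(T)}\le A_2=O(U\log^{-0.1}d)$.

**The sample $*$ is not memorized.** By (1), (I3) and condition 1, a step takes $\Xi_{r,*}$ to at most $\Xi_{r,*}+2a^2\lambda_*\Xi_{r,*}^2$. This map is increasing on $[-1,\infty)$, and $\Xi_{r,*}\ge-1$ by (B.3). By condition 3, $\Xi_{r,*}^{(t)}\le z^{(t)}$, where $z^{(t)}$ follows the same maps from $z^{(0)}=z_0$.

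Since $a^2\Lambda_*^{(T)}z_0=O(\log^{-0.05}d)$, Lemma 5.1 gives $z^{(T)}\le2z_0$. Thus $h_*\le m(2z_0)^3\le1$ at time $T$. Theorem 1(a) then forces $\mu_2=f_*-h_*\ge0.4\log d-1$. As in the proof of Theorem 1(b), Lemma 5.4(i) gives $\mathrm{err}_2\le d^{-\omega(1)}$. ∎

## C. Proof of Theorem 3

(a) For normal $k$ we have $0\le g_k\le3\eta\alpha^3$. Negative coordinates stay in $[-\bar\sigma,0]$, because $g_k\bar\sigma<1$. For positive coordinates, Lemma 5.1 gives $1/\Gamma_{r,k}^{(t)}\ge1/\bar\sigma-3\eta\alpha^3t\ge1/(2\bar\sigma)$.

(b) The proof of Theorem 2 uses $\rho$ only through the bounds $c_{kk}\ge\alpha^3/2$ and $\sum_l|c_{kl}|\le2\alpha^3$, so it still applies. Consider a local run of type $k$.

For $l\ne k$ we have $\sum_u|g_l^{(u)}|\le\rho^3\Lambda\le1$. By induction, $|\Gamma_{r,l}|\le\bar\sigma+(2\bar\sigma)^2\le2\bar\sigma$. Lemma 5.3(iii) then gives $S_k\ge1$ at time $T$, so some $\Gamma_{r,k}\ge m^{-1/3}$.

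Each $z=\Gamma_{r,k}$ is nondecreasing, with increments at most $3\eta c_{kk}z^2e^{1-c_{kk}z^3}$. These increments are always $O(\eta)$, and they are at most $1/T$ once $z\ge\log d$. Hence $-\bar\sigma\le z\le\widetilde O(1)$.

After averaging, all feature coordinates lie in $[-2\bar\sigma,\widetilde O(1)]$. For every $k$, one of them is at least $m^{-1/3}/N-2\bar\sigma=\widetilde\Omega(1)$. Thus $\mu_k(\bar W)\ge\widetilde\Omega(1)-\widetilde O(\rho^3)\ge d^{-1/2}$. Since $\|H\bar w_r\|\le2$, Lemma 5.4(i) completes the proof. ∎
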